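# The Price of Solving the Online Efficient Influence Curve Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

A targeted minimum loss-based estimator (TMLE) solves the efficient influence curve equation by minimizing a loss. An online TMLE evaluates each observation at a fit computed from the earlier ones. We ask whether small loss and solving the equation remain compatible online. They do not, and we determine the exact price of one in terms of the other.

Suppose that the running sum of influence curves is kept at a scale $a_n=O(\sqrt n)$, with standardized long-run distribution $\mu$. Then the cumulative excess log-likelihood loss is at least $(J(\mu)-o(1))\sum_{k\le n}a_k^{-2}$, where $J(\mu)$ is one eighth of a Fisher information of $\mu$. This holds almost surely for every online fit. For every $\mu$ with $J(\mu)<\infty$, equality is attained along the usual least favorable submodel. In a parametric model the price is added to Rissanen's lower bound.

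The same Fisher information yields a semiparametric efficiency bound linking any sequence of regular estimators to its running average. We deduce that a conjecture of van der Laan and Lendle fails, and give a targeting rule that achieves its aim. Finally, we treat two examples. For the entropy, solving the equation too precisely destroys efficiency. For the counterfactual mean, the loss of the propensity score learner controls the long-run coverage of the Wald interval.

## 1 Introduction

Let $\psi_0=\Psi(Q_0)$ be a pathwise differentiable parameter with efficient influence curve $D^*(Q,G)$. Van der Laan and Lendle (2014) estimate it from a data stream by the online one-step estimator
$$\frac1n\sum_{k=1}^n\{\Psi(Q_{k-1})+D^*(Q_{k-1},G_{k-1})(O_k)\},$$
where $(Q_{k-1},G_{k-1})$ depends only on $O_1,\dots,O_{k-1}$. They then look for targeted fits $Q_k^*$ satisfying the online efficient influence curve equation
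$$\frac1n\sum_{k=1}^nD^*(Q^*_{k-1},G_{k-1})(O_k)=o_P(n^{-1/2}).\tag{1}$$
For such fits the correction term can be dropped, leaving an average of substitution estimators, which they call an online TMLE. They conjecture that (1) is achieved by second order stochastic gradient descent (SGD) along a least favorable submodel (their Sections 4.3 and 11).

The conjecture is natural, because offline the equation is the first order condition for minimum loss. Online, however, a term of (1) cannot be changed once it has been recorded. It can only be cancelled, by moving later fits away from the best available prediction. This suggests a question about all online procedures: **how much loss must be given up to solve the online equation to a prescribed accuracy?**

We answer this with the exact constant, for every prescribed distribution of the error. For example, in a model with $q$ unknown parameters, giving the standardized sum in (1) the long-run distribution $\mu$, with density $\rho$, requires a cumulative excess loss of
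$$\left\{\frac q2+\frac18\int|\nabla\log\rho(x)+x|^2\,d\mu(x)+o(1)\right\}\log n,$$
and this amount suffices. The first term is the known cost of learning the parameters. The second is the cost of targeting. It vanishes only for the standard normal distribution, and it is infinite for the point mass at zero demanded by (1).

### 1.1 Organization of article

Section 2 defines the problem. Section 3 proves the lower bound, and Section 4 constructs an online TMLE that attains it. Section 5 gives the semiparametric version, in which the cost is the mean squared error of the substitution estimators, and treats the conjecture. Sections 6 and 7 contain the examples, and Section 8 a discussion. Two auxiliary lemmas are proved in the Appendix.

### 1.2 Review of literature on prequential testing and stochastic approximation

That good sequential predictions leave normal residual sums is known in several forms. These include recursive residuals in linear regression (Brown et al., 1975) and prequential test statistics for efficient forecasting systems (Seillier-Moiseiwitsch et al., 1992; Seillier-Moiseiwitsch and Dawid, 1993). They correspond to the single point $J(\mu)=0$ of our result. The term $(q/2)\log n$ is due to Rissanen (1986); see also Clarke and Barron (1990).

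In stochastic approximation, step sizes larger than $1/k$ make the average efficient and the iterates inefficient (Polyak and Juditsky, 1992). The limit variances for step size $c/k$ are classical, and the same variances occur for biased coin designs (Smith, 1984). Large steps are also used to control running sums of gradients (Angelopoulos et al., 2024, 2025). These guarantees concern particular algorithms. Ding et al. (2025, Section 4.3) ask, for arbitrary data sequences, whether a trade-off between such sums and regret is unavoidable. We determine the trade-off for stochastic data and log-likelihood loss, over all algorithms.

The functional $J$ is the occupation measure rate function of Donsker and Varadhan (1975). At scale $\sqrt n$ it governs large deviations from the almost sure central limit theorem (March and Seppäläinen, 1997; Heck, 1998). We borrow the variational formula and the exponential tilting from that theory. Our contribution is to identify $J$ as the exact cost of online targeting, for arbitrary fits and at all the scales defined below, and to derive the resulting efficiency bound.

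## 2 Formulation of the online targeting problem

We take batches of size one, since a batch of fixed size can be treated as one observation. An *online fit* is a sequence of probability densities $p_k$ and $\mathbb R^d$-valued functions $D_k$, both determined by $O_1,\dots,O_{k-1}$, such that for a constant $M$
$$|D_k|\le M,\qquad \int D_k\,p_k=0.\tag{2}$$
The case of interest is that $D_k$ is the efficient influence curve at $p_k$. Computation and memory are unrestricted. Define
$$Z_n=\sum_{k=1}^nD_k(O_k),\qquad V_k=\int D_kD_k^\top p_k .$$
Equation (1) reads $Z_n=o_P(\sqrt n)$.

**Loss.** Let $B$ be a law for the whole sequence, with conditional densities $b_k$. The excess loss of the fit is
$$L_n=\sum_{k=1}^n\log\frac{b_k(O_k)}{p_k(O_k)} .$$
If $B=P_0^\infty$, this compares the fit with the truth. If $B=\int P_\theta^\infty d\pi(\theta)$ for a parametric or nonparametric prior $\pi$, it compares the fit with the Bayesian predictive density. In that case a statement holding $B$-almost surely holds $P_\theta^\infty$-almost surely for $\pi$-almost every $\theta$.

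**Accuracy.** Fix a positive nondecreasing scale $a_n\to\infty$ of one of two types. Either $a_n=\sqrt n$, and we put $\kappa=1$, or $a_n^2/n$ decreases to zero, and we put $\kappa=0$. Let
$$\gamma_k=a_k^{-2},\qquad\Gamma_n=\sum_{k=1}^n\gamma_k,\qquad U_n=Z_n/a_n,\qquad U_0=0 .$$
Note that $\log n=O(\Gamma_n)$. When $V_k$ converges to a positive definite, possibly random, matrix $\Sigma$, define
$$X_n=\Sigma^{-1/2}U_n,\qquad \mu_n=\frac1{\Gamma_n}\sum_{k=1}^n\gamma_k\,\delta_{X_{k-1}} .$$
A weak limit of $\mu_n$ is called the *long-run distribution* of the error. If $X_n$ converges in distribution to $\mu$, then $E\mu_n\Rightarrow\mu$.

**Price.** Let $m(dx)=e^{-\kappa|x|^2/2}dx$. If a probability measure $\mu$ has the form $\rho\,dx=u^2m$, with $u\ge0$ weakly differentiable, put
$$J(\mu)=\frac12\int|\nabla u|^2dm=\frac18\int|\nabla\log\rho+\kappa x|^2d\mu .$$
Otherwise put $J(\mu)=\infty$. For example,
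$$J(N(0,vI))=\frac{d(1-\kappa v)^2}{8v}.\tag{3}$$
Throughout, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $P_n$ is the empirical measure.

## 3 Lower bound on the loss of an online fit

**Theorem 1**

**Assumptions:** *The data have law $B$, and $(p_k,D_k)$ is any online fit.*

**Conclusion:** *Almost surely on the event that $V_k$ has a positive definite limit:*

*(a) whenever $\mu_{n_j}\Rightarrow\mu$ along a subsequence, $\liminf_j L_{n_j}/\Gamma_{n_j}\ge J(\mu)$;*

*(b) if $\kappa=1$ and $\limsup L_n/\Gamma_n<\infty$, then $(\mu_n)$ is tight.*

*If that event has probability one, then also:*

*(c) if $L_n\le(r+o_P(1))\Gamma_n$ for a constant $r$, every weak limit point $\mu$ of $E\mu_n$ has $J(\mu)\le r$;*

*(d) if $Z_n=o_P(\sqrt n)$, then $L_n/\log n\to\infty$ in probability.*

The bound depends on the shape of $\mu$ as well as its variance. For instance, let $d=1$, $\kappa=0$ and $\Sigma=\sigma^2$, and suppose that $|Z_n|\le a_n$ for all large $n$. Every limit point of $\mu_n$ is supported on $[-1/\sigma,1/\sigma]$, so Wirtinger's inequality gives
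$$L_n\ge\left(\frac{\pi^2\sigma^2}{8}-o(1)\right)\sum_{k\le n}a_k^{-2}.$$

### 3.1 A variational formula and an expansion

For smooth $h$ write
$$\mathcal Ah=\tfrac12(\Delta h-\kappa\,x\cdot\nabla h),\qquad \mathcal Kh=-\mathcal Ah-\tfrac12|\nabla h|^2 .$$
We need one half of the Donsker–Varadhan formula, which is proved in the Appendix for completeness.

**Lemma 1** *For every probability measure $\mu$, $\ J(\mu)\le\sup_{h\in C_c^\infty}\int\mathcal Kh\,d\mu$.*

Let $\mathcal T$ be the class of smooth $g$ for which $\nabla g$, $\langle x\rangle\nabla^2g$ and $\nabla^3g$ are bounded. Put $a_0=a_1$ and $s_k=1-a_{k-1}/a_k$, so that
$$U_k-U_{k-1}=D_k(O_k)/a_k-s_kU_{k-1}.$$
The conditions on the scale give $s_k\le1/k$, $s_k/\gamma_k\to\kappa/2$ and $s_k|U_{k-1}|\le2M/a_k$. Hence, for $g\in\mathcal T$,
$$g(U_k)-g(U_{k-1})=\frac{D_k\cdot\nabla g}{a_k}-s_kU_{k-1}\cdot\nabla g+\frac{\gamma_k}2D_k^\top(\nabla^2g)D_k+O(a_k^{-3}).\tag{4}$$
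Here $D_k=D_k(O_k)$, derivatives are evaluated at $U_{k-1}$, and the constant is not random. The omitted second order terms contain $s_kU_{k-1}$, and are $O(s_k/a_k)$ because $\langle x\rangle\nabla^2g$ is bounded.

### 3.2 Proof of Theorem 1

We show that a fit which steers $Z_n$ can be improved by anticipating the steering. For $g\in\mathcal T$ define new predictable densities
$$\tilde p_k(o)\propto p_k(o)\exp g\big((Z_{k-1}+D_k(o))/a_k\big).$$
By (2) and (4), the logarithm of the normalizing constant is
$$g(U_{k-1})-s_kU_{k-1}\cdot\nabla g+\frac{\gamma_k}2\operatorname{tr}\{V_k(\nabla^2g+\nabla g\nabla g^\top)\}+O(a_k^{-3}).$$
Let $\tilde L_n$ be the excess loss of $\tilde p$. Since $\sum_{k\le n}a_k^{-3}=o(\Gamma_n)$, summation gives
$$L_n=\tilde L_n+g(U_n)-g(0)+F_n(g)+o(\Gamma_n),\tag{5}$$
where
$$F_n(g)=\sum_{k=1}^n\Big[s_kU_{k-1}\cdot\nabla g-\frac{\gamma_k}2\operatorname{tr}\{V_k(\nabla^2g+\nabla g\nabla g^\top)\}\Big].$$
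The process $e^{-\tilde L_n}$ is a nonnegative $B$-supermartingale, so $\inf_n\tilde L_n>-\infty$ almost surely. For $g$ bounded below it follows that, almost surely,
$$L_n\ge F_n(g)-o(\Gamma_n).\tag{6}$$

Among functions supported in a fixed ball, $F_n(g)/\Gamma_n$ is continuous in the $C^2$ norm, uniformly in $n$ and in the data. By separability, (6) therefore holds for all $g\in C_c^\infty$ outside a single null set. In particular we may take $g=h(\Sigma^{-1/2}\cdot)$, although $\Sigma$ is random. On the event $V_k\to\Sigma$ this gives
$$\frac{L_n}{\Gamma_n}\ge\int\mathcal Kh\,d\mu_n-o(1)\qquad\text{for every }h\in C_c^\infty.\tag{7}$$

The function $\mathcal Kh$ is bounded and continuous, so (a) follows from Lemma 1.

For (b), use (6) with $g(x)=\langle x\rangle$. Since $x\cdot\nabla g\ge|x|-1$, we have $F_n(g)\ge\sum_ks_k|U_{k-1}|-O(\Gamma_n)$, which bounds the first moments of $\mu_n$.

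Under the hypothesis of (c), the bounded variables $\int\mathcal Kh\,d\mu_n$ are at most $r+o_P(1)$. Take expectations and apply Lemma 1.

For (d), take $a_n=\sqrt n$. Then $\int\mathcal Kh\,d\mu_n\to\mathcal Kh(0)$ in probability, and $\mathcal Kh(0)$ can be made arbitrarily large. □

## 4 An online TMLE that attains the bound

We now use $b_k$ as the initial fit and move it along the standard least favorable submodel.

**Theorem 2**

**Definitions:** *Let $(b_k,H_k)$ be an online fit, and $\Sigma_k=\int H_kH_k^\top b_k$. Fix $0<\epsilon_0\le1/(2M)$. For $|\epsilon|\le\epsilon_0$, let $b_{k,\epsilon}=(1+\epsilon^\top H_k)b_k$, and let $H_{k,\epsilon}$ be the influence curve at $b_{k,\epsilon}$.*

**Assumptions:**

- *The data have law $B$, and $\Sigma_k\to\Sigma$ almost surely, with $\Sigma$ positive definite.*
- *Each pair $(b_{k,\epsilon},H_{k,\epsilon})$ satisfies (2).*
- *$\int|H_{k,\epsilon}-H_k|\,b_k\to0$ as $\epsilon\to0$, uniformly in $k$ and in the data.*

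**Conclusion:** *For every $\mu$ with $J(\mu)<\infty$ there are predictable $\epsilon_k\to0$ such that the fit $(p_k,D_k)=(b_{k,\epsilon_k},H_{k,\epsilon_k})$ satisfies, almost surely,*
$$V_k\to\Sigma,\qquad\mu_n\Rightarrow\mu,\qquad L_n/\Gamma_n\to J(\mu).$$

The last two assumptions hold for the mean of a bounded function, for the entropy when densities are bounded above and below, and for the counterfactual mean of a bounded outcome when propensity scores are bounded below.

### 4.1 The targeting rule

Let $\mathcal C=\{-\langle x\rangle+h:h\in C_c^\infty\}\subset\mathcal T$. For $\phi\in\mathcal C$, let $\mu_\phi$ be the probability measure proportional to $e^{2\phi}m$, so that $J(\mu_\phi)=\frac12\int|\nabla\phi|^2d\mu_\phi$. Consider the rule
$$\epsilon_k=-a_k^{-1}\Sigma_k^{-1/2}\nabla\phi(\Sigma_k^{-1/2}U_{k-1}).\tag{8}$$
We set $\epsilon_k=0$ instead if $\Sigma_k$ is singular or the norm of (8) exceeds $\min(\epsilon_0,a_k^{-1/2})$. Since $\nabla\phi$ is bounded, this safeguard is inactive after a finite time that depends only on $\phi$ and $(\Sigma_k)$.

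For each $N$, consider a targeted fit that follows (8) for $k>N$ and is arbitrary before. Write $o^*$ for any term whose absolute value, maximized over $n>N$, tends to zero in probability as $N\to\infty$.

**Lemma 2** *(i) For each of these fits, $U_n/\Gamma_n\to0$ almost surely as $n\to\infty$.*

*(ii) Suppose that $U_N/\Gamma_N$, computed for the $N$-th fit, tends to zero in probability. Then for every continuous $f$ with compact support,*
$$\frac1{\Gamma_n}\sum_{N<k\le n}\gamma_k\{f(X_{k-1})-\mu_\phi f\}=o^*,\qquad \frac{L_n-L_N-J(\mu_\phi)(\Gamma_n-\Gamma_N)}{\Gamma_n}=o^* .$$

**Proof.** Put $\Lambda=\Sigma_N^{-1/2}$, or the identity if $\Sigma_N$ is singular. Let $x_k=\Lambda U_k$ and
$$\nu_{N,n}=\Gamma_n^{-1}\sum_{N<k\le n}\gamma_k\delta_{x_{k-1}}.$$
In this proof $o(1)$ means almost sure convergence to zero as $N\to\infty$, uniformly in $k>N$.

Because $\langle x\rangle\nabla^2\phi$ is bounded, $a_k\epsilon_k=-\Sigma^{-1/2}\nabla\phi(x_{k-1})+o(1)$. By (2), $\int D_kb_k=-(\int D_kH_k^\top b_k)\epsilon_k$. Therefore
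$$a_k\int\Lambda D_k\,b_k=\nabla\phi(x_{k-1})+o(1),\qquad \int\Lambda D_kD_k^\top\Lambda\,b_k=I+o(1).\tag{9}$$

For martingale differences $\xi_k$ with conditional variances at most $C\gamma_k$, the Hájek–Rényi–Chow inequality gives
$$P\Big(\sup_{n>N}\Gamma_n^{-1}\Big|\sum_{N<k\le n}\xi_k\Big|>\eta\Big)\le\frac C{\eta^2}\sum_{k>N}\frac{\gamma_k}{\Gamma_k^2}\le\frac C{\eta^2\Gamma_N}.$$
So these normalized sums are $o^*$. By predictable truncation, the same holds if $C$ is only bounded in probability. Applying (4) to $g(\Lambda\,\cdot)$ and using (9), we obtain for $g\in\mathcal T$
$$\frac{g(x_n)-g(x_N)}{\Gamma_n}=\int\Big(\tfrac12\Delta g+\nabla\phi\cdot\nabla g\Big)d\nu_{N,n}-\frac1{\Gamma_n}\sum_{N<k\le n}s_k\,x_{k-1}\cdot\nabla g(x_{k-1})+o^*.\tag{10}$$

Let $g_1$ be a smooth nondecreasing function of $|x|$, equal to $0$ for $|x|\le1$ and to $|x|$ for $|x|\ge2$. Put $g_R(x)=Rg_1(x/R)$. For large $R$,
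$$x\cdot\nabla g_R\ge0,\qquad\Delta g_R\le C/R,\qquad\nabla\phi\cdot\nabla g_R\le-\tfrac12 1\{|x|\ge2R\},$$
with $C$ independent of $R$. Thus (10) yields
$$\frac{g_R(x_n)}{\Gamma_n}+\frac12\nu_{N,n}(|x|\ge2R)\le\frac CR+\frac{g_R(x_N)}{\Gamma_n}+o^*.\tag{11}$$
A fixed fit follows (8) after every sufficiently large $N$. Letting $n$, then $N$, then $R$ tend to infinity in (11) proves (i).

Under the hypothesis of (ii), (11) gives $\nu_{N,n}(|x|\ge2R)\le2C/R+o^*$, and (10) gives
$$\int(\mathcal Ah+\nabla\phi\cdot\nabla h)\,d\nu_{N,n}=o^*\qquad(h\in C_c^\infty).$$
Every sequence of values of $N$ has a subsequence along which these errors vanish almost surely, for all large integers $R$ and a countable dense family of functions $h$. Along it, for any choice $n=n(N)$, the measures $\nu_{N,n}$ are tight. Each limit $\nu$ satisfies $\int(\mathcal Ah+\nabla\phi\cdot\nabla h)\,d\nu=0$ for all $h\in C_c^\infty$.

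This operator generates a diffusion with unit diffusion matrix and Lipschitz drift. By Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17), a probability measure satisfying the last identity is stationary for that diffusion. Its transition densities are positive, so there is at most one stationary law. Integration by parts shows that $\mu_\phi$ is one. Hence $\nu$ is a multiple of $\mu_\phi$, and
$$\int(f-\mu_\phi f)\,d\nu_{N,n}=o^*\quad\text{for all bounded continuous }f.\tag{12}$$
For $f$ with compact support, $f(x_{k-1})=f(X_{k-1})+o(1)$, which proves the first claim of (ii).

Finally, $\log(b_k/p_k)=-\log(1+\epsilon_k^\top H_k)$ has conditional variance $O(\gamma_k)$ and conditional mean
$$\tfrac12\epsilon_k^\top\Sigma_k\epsilon_k+O(|\epsilon_k|^3)=\tfrac12\gamma_k\{|\nabla\phi(x_{k-1})|^2+o(1)\}.$$
So $(L_n-L_N)/\Gamma_n=\frac12\int|\nabla\phi|^2d\nu_{N,n}+o^*$, and (12) proves the second claim. □

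### 4.2 Proof of Theorem 2

Write $\mu=u^2m$. By cutting off and mollifying, approximate $u$ in the Sobolev space $H^1(m)$ by functions $w+\eta e^{-\langle x\rangle}$, with $0\le w\in C_c^\infty$ and $\eta>0$. Up to a constant, the logarithm of such a function belongs to $\mathcal C$. We thus find $\phi_j\in\mathcal C$ with $\mu_{\phi_j}\Rightarrow\mu$ and $J(\mu_{\phi_j})\to J(\mu)$.

Let $f_1,f_2,\dots$ be uniformly dense in $C_c(\mathbb R^d)$. We use rule (8) with $\phi_j$ for $N_j<k\le N_{j+1}$, where $N_1=0$. Suppose that $N_1,\dots,N_{j-1}$ have been chosen. By Lemma 2(i), the fit that keeps $\phi_{j-1}$ forever has $U_N/\Gamma_N\to0$. So Lemma 2(ii) applies to the fits that switch to $\phi_j$ at time $N$. Choose $N_j>N_{j-1}$ so large that, with probability at least $1-2^{-j}$, the errors in that lemma, for $f_1,\dots,f_j$ and for the loss, are at most $2^{-j}$ for all $n>N_j$.

Later switches do not change the fit up to time $N_{j+1}$. By the Borel–Cantelli lemma, the bounds hold on all but finitely many blocks. For large $i$, blocks $i,i+1,\dots$ then contribute a total unnormalized error of at most $2^{1-i}\Gamma_n$ at time $n$, and the earlier blocks contribute $O(1)$. Consequently $\mu_nf_l$ and $L_n/\Gamma_n$ differ by $o(1)$ from weighted averages of $\mu_{\phi_j}f_l$ and of $J(\mu_{\phi_j})$, in which the weight of each fixed $j$ tends to zero. This gives $\mu_n\Rightarrow\mu$ and $L_n/\Gamma_n\to J(\mu)$. The safeguard ensures that $\epsilon_k\to0$, and hence $V_k\to\Sigma$. □

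### 4.3 Parametric models

Let $\Theta\subset\mathbb R^q$ be bounded and open. Assume that, for some constant $C$ and bounded vector function $\zeta$,
$$|\log(p_\theta/p_{\theta'})|\le C|\theta-\theta'|,\qquad|P_\theta\zeta-P_{\theta'}\zeta|\ge|\theta-\theta'|.\tag{13}$$
Let $B$ be the mixture under the uniform prior, and let $L_n(\theta)=\sum_{k\le n}\log(p_\theta/p_k)(O_k)$ be the excess loss relative to the truth. The following standard fact is proved in the Appendix.

**Lemma 3** *For every $\theta\in\Theta$, almost surely under $P_\theta$, $\ L_n(\theta)=L_n+(q/2+o(1))\log n$.*

Combining it with Theorems 1 and 2 gives the result announced in the introduction.

**Corollary 1** *Fix an online fit. For almost every $\theta$, almost surely on the event that $V_k$ has a positive definite limit and $\mu_n\Rightarrow\mu$,*
$$\liminf_n\frac{L_n(\theta)-\frac q2\log n}{\Gamma_n}\ge J(\mu).$$
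*If $J(\mu)<\infty$ and the Bayesian fit satisfies the assumptions of Theorem 2, then for its targeted version $\mu_n\Rightarrow\mu$ and this ratio converges to $J(\mu)$, almost surely for almost every $\theta$.*

## 5 Efficiency bound for substitution estimators and their average

In a large model, the loss of a general initial estimator may dwarf the cost of targeting. That cost is still visible in the substitution estimators themselves.

Let the data be i.i.d. from $P_0$. Let $\Psi$ be pathwise differentiable at $P_0$ relative to a linear tangent space, with bounded efficient influence curve $D_0$ and nonsingular covariance $\Sigma$. Write $\|t\|^2=t^\top\Sigma^{-1}t$, and take $\kappa=1$. For estimators $t_k$ based on $O_1,\dots,O_k$, define in this section
$$\bar t_n=\frac1n\sum_{k=1}^nt_{k-1},\qquad X_n=\sqrt n\,\Sigma^{-1/2}(\psi_0+P_nD_0-\bar t_n),\qquad X_0=0.$$

For $t_k=\Psi(Q_k^*)$, the average $\bar t_n$ is the online TMLE. If the one-step estimator built from $(Q_k^*,G_k)$ is efficient, the left side of (1) equals $n^{-1/2}\{\Sigma^{1/2}X_n+o_P(1)\}$. In that case (1) holds exactly when $X_n\to0$ in probability.

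**Theorem 3**

**Definitions:** *Let $C_n=\sum_{k<n}E\|t_k-\psi_0\|^2$.*

**Assumptions:** *$X_n$ converges in distribution to $\mu$.*

**Conclusion:** *We have $\liminf C_n/\log n\ge2J(\mu)$. If $t_n$ and $\bar t_n$ are both regular estimators, then*
$$\liminf_n\frac{C_n}{\log n}\ge d+2J(\mu).\tag{14}$$

The convolution theorem alone gives the bound $d$. For regular $\bar t_n$, the law $\mu$ is, up to sign, the noise factor in its convolution representation. So (14) bounds the excess risk of $t_n$ from below by the Fisher information of the noise in its average.

If $\int|x|^2d\mu=dv$ and $J(\mu)<\infty$, then $\int x\cdot(\nabla\log\rho+x)\,d\mu=d(v-1)$. By Cauchy–Schwarz, the right side of (14) is at least $d(1+v)^2/(4v)$. For a scalar parameter, bringing the variance of $\bar t_n$ within 10% of the efficiency bound thus at least triples the long-run mean squared error of $t_n$, relative to that bound.

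### 5.1 Proof of Theorem 3

Assume without loss of generality that $\psi_0=0$ and $\Sigma=I$. We may work along a subsequence that realizes the lower limit and on which $C_n=O(\log n)$. Fix $h\in C_c^\infty$, and put
$$T_{k-1}=\sqrt k\,t_{k-1},\qquad X_k'=(1-s_k)X_{k-1}+k^{-1/2}D_0(O_k),$$
so that $X_k=X_k'-k^{-1/2}t_{k-1}$.

Unless $X_{k-1}$ lies in a fixed ball, both $X_{k-1}$ and $X_k'$ are outside the support of $h$. On that ball, $X_k'-X_{k-1}=O(k^{-1/2})$. Taylor expansion therefore gives
$$E\{h(X_k')-h(X_{k-1})\}=k^{-1}E\mathcal Ah(X_{k-1})+O(k^{-3/2}),$$
$$h(X_k)-h(X_k')=-k^{-1}T_{k-1}\cdot\nabla h(X_{k-1})+O\big((|t_{k-1}|+|t_{k-1}|^2)/k\big).$$
We have $\sum_{k\le n}E|t_{k-1}|/k=O(\sqrt{C_n})$, and $\sum_{k\le n}E|t_{k-1}|^2/k\le C_K+C_n/K$ for every $K$. Both sums are $o(\log n)$. Since $h$ is bounded, telescoping gives
$$\sum_{k\le n}k^{-1}E\{T_{k-1}\cdot\nabla h(X_{k-1})\}=\sum_{k\le n}k^{-1}E\mathcal Ah(X_{k-1})+o(\log n).$$
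Completing the square in $C_n=\sum_{k\le n} k^{-1}E|T_{k-1}|^2$ yields
$$C_n=\sum_{k\le n}\frac1kE|T_{k-1}+\nabla h(X_{k-1})|^2+\Big\{2\int\mathcal Kh\,d\mu+o(1)\Big\}\log n.\tag{15}$$
Dropping the first sum and applying Lemma 1 proves the first claim.

Let $S_n=\sqrt nP_nD_0$. The convolution theorem (Bickel et al., 1993, Theorem 3.3.2) states that, for a regular estimator, $S_n$ and the difference between the standardized error and $S_n$ converge jointly to independent limits. Thus in every subsequential limit $(S,\Delta,X)$ of $(S_k,T_k-S_k,X_k)$, the standard normal vector $S$ is independent of $\Delta$, and is also independent of $X$. If $E|\Delta|^2<\infty$, then
$$E|S+\Delta+\nabla h(X)|^2=d+E|\Delta+\nabla h(X)|^2\ge d,$$
and otherwise the left side is infinite. By Fatou's lemma, $\liminf_kE|T_k+\nabla h(X_k)|^2\ge d$. Now (15) and Lemma 1 give (14). □

### 5.2 Targeting by overshooting

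Let $\psi_n$ be a square integrable online estimator with
$$nE\|\psi_n-\psi_0-P_nD_0\|^2\to0.\tag{16}$$
The untargeted online one-step estimator qualifies if its estimated influence curves converge to $D_0$ in mean square and its averaged remainder is $o(n^{-1/2})$ in $L^2$. Starting from a constant $t_0$, set
$$t_n=\bar t_n+c_n(\psi_n-\bar t_n).\tag{17}$$
This is Polyak–Ruppert averaging applied to the sequence $\psi_n$. When $\psi_n$ is a sample mean and $c_n=c$, it is SGD with step size $c/n$. It defines an online TMLE whenever the least favorable submodel contains a point with $\Psi(Q_n(\epsilon\mid G_n))=t_n$.

**Proposition 1** *Assume (16).*

*(a) If $c_n=c>1/2$, then $t_n$ and $\bar t_n$ are regular, $X_n$ converges in distribution to $N(0,I/(2c-1))$, and $nE\|t_n-\psi_0\|^2\to dc^2/(2c-1)$. Hence equality in (14) is attained for every $\mu=N(0,vI)$ with $v>0$.*

*(b) If $1\le c_n\le n$ and $c_n\to\infty$, then $E|X_n|^2\to0$ and $E\|t_n-\psi_0\|^2=O(c_n^2/n)$.*

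**Proof.** Take $\psi_0=0$ and $\Sigma=I$. Since $\bar t_{n+1}=\bar t_n+c_n(\psi_n-\bar t_n)/(n+1)$, we have, with $c_0=1$,
$$\bar t_n=\pi_{0,n}t_0+\sum_{k=1}^{n-1}\pi_{k,n}\psi_k,\qquad\pi_{k,n}=\frac{c_k}{k+1}\prod_{j=k+1}^{n-1}\Big(1-\frac{c_j}{j+1}\Big).$$

(a) Here $|\pi_{k,n}|\le C(k+1)^{c-1}n^{-c}$, and $\pi_{k,n}\sim ck^{c-1}n^{-c}$ as $k\to\infty$, uniformly in $n>k$. Since $c>1/2$, replacing $\pi_{k,n}\psi_k$ by $ck^{c-1}n^{-c}P_kD_0$ and dropping $t_0$ changes $\bar t_n$ by $o(n^{-1/2})$ in $L^2$. Interchanging sums gives, to the same accuracy,
$$\bar t_n=\frac1n\sum_{i\le n}w(i/n)D_0(O_i),\qquad w(u)=c\int_u^1s^{c-2}ds.$$
By (17), $t_n$ has the same form with weight function $cu^{c-1}$. Direct integration gives $\int_0^1(1-w)^2=1/(2c-1)$ and $\int_0^1(cu^{c-1})^2du=c^2/(2c-1)$. Lindeberg's theorem gives normality. Both weight functions integrate to one, so Le Cam's third lemma gives regularity. Equality in (14) follows from (3).

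(b) Now $(\pi_{k,n})_k$ is the distribution of a random index $K$, with
$$P(K<k)=\prod_{j=k}^{n-1}\Big(1-\frac{c_j}{j+1}\Big)\le\frac kn.$$
So $\sqrt{n/(K+1)}$ is uniformly integrable, and $K/n\to1$ in probability because $c_j\to\infty$. By (16), the $L^2$ norm of $\sqrt n(\psi_k-P_nD_0)$ is at most $C\sqrt{n/(k+1)}$ and tends to zero as $k/n\to1$ and $n\to\infty$. The same bound holds for $t_0$ with $k=0$. Minkowski's inequality gives $E|X_n|^2\to0$, and (17) gives the bound for $t_n$. □

### 5.3 The second order SGD conjecture

Let $\Psi$ be the mean of a bounded variable, with a constant initial estimator $Q$ and submodel $Q(\epsilon)=Q+\epsilon$. The algorithm in Section 4.3 of van der Laan and Lendle (2014) then makes $t_k$ the sample mean. This is (17) with $c=1$. So $\sqrt n$ times the left side of (1) converges to $N(0,\Sigma)$, and the online TMLE has asymptotic variance $2\Sigma$. The conjecture fails already in this example.

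Theorem 3 shows that the failure is general. Since $J(\delta_0)=\infty$, no sequence with $E\|t_k-\psi_0\|^2=O(1/k)$ has an efficient average, in any model covered by the theorem. Proposition 1(b) shows that an arbitrarily slowly diverging inflation of this rate is enough.

## 6 Example: Online TMLE of the entropy

Let $\Psi(P)=-\int p\log p$, for densities bounded above and away from zero by fixed constants. The efficient influence curve is $-\log p-\Psi(P)$. The online one-step estimator is therefore the average loss. With $B=P_0^\infty$, it equals
$$-\frac1n\sum_{k\le n}\log p_k(O_k)=\psi_0+P_nD_0+\frac{L_n}n.$$

**Corollary 2** *Suppose that $V_k$ has a positive limit almost surely and that the left side of (1) is $O_P(n^{-3/4})$. Then neither the online one-step estimator nor the online TMLE is efficient.*

**Proof.** The two estimators differ by $O_P(n^{-3/4})$, so efficiency of either means $L_n=o_P(\sqrt n)$. Take $a_n=n^{1/4}$, for which $\Gamma_n\sim2\sqrt n$. The measures $E\mu_n$ are tight, and by Theorem 1(c) their limit points have $J(\mu)=0$. For $\kappa=0$ this would make the density of $\mu$ constant on $\mathbb R$, which is impossible. □

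Offline it is standard to solve the equation exactly. Here it must be solved to $o_P(n^{-1/2})$, but must not be solved to $O_P(n^{-3/4})$. In the setting of Theorem 2 this threshold is sharp for long-run accuracy: targeting at any scale with $a_n/n^{1/4}\to\infty$ changes the one-step estimator by only $O(\Gamma_n/n)=o(n^{-1/2})$.

## 7 Example: Online one-step inference for the counterfactual mean

Theorem 1 can also be read in the other direction: a learner with small loss must produce nearly normal errors.

Let $O=(W,A,Y)$, with $A$ binary and $Y\in[0,1]$, and let $\psi_0=E\,E(Y\mid A=1,W)$. Fix the law of $W$ and the conditional law of $Y$. Suppose that $P(A=1\mid W)=G_\theta(W)=\operatorname{expit}(\theta^\top x(W))$. Here $x$ is bounded, $Exx^\top$ is nonsingular, and $\theta$ ranges over a bounded open convex subset of $\mathbb R^q$.

Let $G_k\in[\delta,1]$, for some $\delta>0$, and $\bar Q_k\in[0,1]$ be arbitrary online estimators of the propensity score and outcome regression. Let $\psi_n$ and $\hat\sigma_n^2$ be the sample mean and variance of
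$$\Phi_k(O_k)=\bar Q_{k-1}(W_k)+\frac{A_k}{G_{k-1}(W_k)}\{Y_k-\bar Q_{k-1}(W_k)\},\qquad k\le n.$$

**Theorem 4**

**Definitions:** *Let $L_n(\theta)$ be the cumulative excess log-likelihood loss of the propensity score estimators. For $r\ge0$, let $\mathcal E$ be the event that:*

- *$G_k\to G_\theta$ and $\bar Q_k\to\bar Q$ in $L^2$, for some possibly misspecified $\bar Q$;*
- *the variance $\sigma^2$ of $\bar Q+A(Y-\bar Q)/G_\theta$ is positive;*
- *$\limsup L_n(\theta)/\log n\le q/2+r$.*

**Conclusion:** *For almost every $\theta$, almost surely on $\mathcal E$, the Wald intervals $I_k=\psi_k\pm z_{1-\alpha/2}\hat\sigma_k/\sqrt k$ satisfy*
$$\limsup_n\Big|\frac1{\log n}\sum_{k\le n}\frac{1\{\psi_0\in I_k\}}k-(1-\alpha)\Big|\le\sqrt{2r}.$$

**Proof.** Condition (13) holds with $\zeta$ a multiple of $Ax(W)$. Let $p_k$ combine $G_{k-1}$ with the true laws of $W$ and of $Y$ given $(A,W)$, and let $D_k=\Phi_k-\psi_0$. Then (2) holds whatever $\bar Q_{k-1}$ is, and $Z_n=n(\psi_n-\psi_0)$.

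On $\mathcal E$ we have $V_k\to\sigma^2$, and $\hat\sigma_n^2\to\sigma^2$ by the martingale strong law. By Lemma 3 and Theorem 1(a,b), $(\mu_n)$ is tight and its limit points satisfy $J(\mu)\le r$. In particular they have densities. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\mathrm{KL}(\mu,N(0,1))\le4J(\mu)$. By Pinsker's inequality, $\mu$ is within $\sqrt{2r}$ of $N(0,1)$ in total variation. □

No expansion of either learner is required, and no rate for $\bar Q_k$. By Lemma 3, the Bayesian predictive propensity score has $r=0$, as does any learner whose loss exceeds its loss by $o(\log n)$. For all such learners the long-run error distribution is $N(0,\sigma^2)$, the same as with a known propensity score. Thus the variance correction for estimating $G$ that is familiar offline does not carry over.

## 8 Discussion

Online, minimizing the loss and solving the efficient influence curve equation are competing goals, and the rate of exchange is a Fisher information. This matters for online cross-validation, which ranks candidates by cumulative loss (Benkeser et al., 2018). By Theorem 1(d), when the truth is drawn from the prior, such a selector prefers the Bayesian fit to any stable fit that solves (1), with probability tending to one. Targeting should therefore follow the selection step.

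Our results have three limits of scope. Theorem 2 attains every $\mu$ of finite price as an almost sure long-run distribution, whereas equality in (14) under ordinary convergence in distribution is shown only for the laws $N(0,vI)$. The parametric statements exclude a null set of parameter values, as they must, since a fit can simply guess $\theta$. Finally, we assume bounded influence curves, and the price under practical positivity violations remains to be determined.

## Appendix

### Proof of Lemma 1

Let $J^*(\mu)$ denote the supremum. By a cutoff argument it is unchanged if $h$ ranges over the Schwartz functions. Let $\mathsf P_t$ be the semigroup generated by $\mathcal A$, which is the heat or Ornstein–Uhlenbeck semigroup, and put $\mu^t=\mu\mathsf P_t$. The semigroup preserves the Schwartz class, commutes with $\mathcal A$, and satisfies $|\nabla\mathsf P_th|^2\le\mathsf P_t|\nabla h|^2$. Hence $\mathcal K\mathsf P_th\ge\mathsf P_t\mathcal Kh$, and $J^*(\mu^t)\le J^*(\mu)$.

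For $t>0$, $\mu^t$ is a Gaussian convolution, so it has a smooth positive density $\rho$ with $\int|\nabla\rho|<\infty$. Put $\ell=\log\rho+\kappa|x|^2/2$. Integration by parts gives
$$\int\mathcal Kh\,d\mu^t=\frac12\int\nabla h\cdot(\nabla\ell-\nabla h)\,d\mu^t.$$
Take $h=\frac12\chi(x/R)K\tanh(\ell/K)$, where $0\le\chi\le1$ is smooth, equals one for $|x|\le1$, and vanishes for $|x|\ge2$. Then $\nabla h=\frac12w\nabla\ell+e$, where
$$w=\chi(x/R)\operatorname{sech}^2(\ell/K),\qquad|e|\le (CK/R)\,1\{R\le|x|\le2R\}.$$
Since $|\nabla\ell|\rho\le|\nabla\rho|+|x|\rho$, the terms involving $e$ vanish as $R\to\infty$. The remaining integrand is $\frac18w(2-w)|\nabla\ell|^2\ge0$. Letting $R$ and then $K$ tend to infinity, Fatou's lemma gives $J(\mu^t)\le J^*(\mu^t)\le J^*(\mu)$.

If $J^*(\mu)<\infty$, the functions $(d\mu^t/dm)^{1/2}$ are therefore bounded in $H^1(m)$. Along a sequence $t\to0$ they converge to some $u$, weakly in $H^1(m)$ and, by Rellich's theorem, locally in $L^2$. Since $\mu^t\Rightarrow\mu$, we have $\mu=u^2m$. Weak lower semicontinuity gives $J(\mu)\le J^*(\mu)$. □

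### Proof of Lemma 3

We have $L_n(\theta)=L_n-\log W_n$, where $W_n=\int\prod_{k\le n}(p_{\theta'}/p_\theta)(O_k)\,d\pi(\theta')$ is a nonnegative $P_\theta$-martingale. Put
$$n_j=2^j,\qquad\delta_j=j2^{-j/2},\qquad E_j=\{|P_{n_j}\zeta-P_\theta\zeta|\le\delta_j\}.$$
By Hoeffding's inequality, $P_\theta(E_j^c)\le Ce^{-cj^2}$. The same bound holds for $P_{\theta'}(E_j)$ when $|\theta'-\theta|>2\delta_j$. Hence $E_\theta(W_{n_j}1_{E_j})=B(E_j)=O(\delta_j^q)$. The maximal inequality for nonnegative martingales gives
$$P_\theta\Big(E_j,\ \sup_{n\ge n_j}W_n>j^2\delta_j^q\Big)=O(j^{-2}).$$
By the Borel–Cantelli lemma, $-\log W_n\ge(q/2-o(1))\log n$ almost surely.

Conversely, for large $j$ let $\ell_j$ be the average of $\log(p_\theta/p_{\theta'})$ over $|\theta'-\theta|\le2^{-j/2}$. By (13), its mean and second moment under $P_\theta$ are $O(2^{-j})$. Restricting the integral defining $W_n$ to this ball and applying Jensen's inequality gives
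$$-\log W_n\le\frac q2\log n_j+C+\sum_{k\le n}\ell_j(O_k).$$
By Kolmogorov's inequality, the maximum of the last sum over $n\le n_{j+1}$ exceeds $j^{2/3}$ with probability $O(j^{-4/3})$. A second application of the Borel–Cantelli lemma completes the proof. □
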